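# Distances from a single random walk: a sharp sublinear threshold on spatial graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk metrics such as the Laplace transformed hitting time (LTHT) recover the latent distances of an unweighted spatial graph. In practice they are estimated from sampled walks, and sometimes a walk is the only data. Their consistency theory, however, assumes access to the whole graph or to exact expectations.

We determine how long one walk must be when only the names of the visited vertices are seen. On a directed spatial graph with $n$ vertices and edge length $g$, distances between visited vertices can be recovered consistently if and only if the number of steps is much larger than $ng^2$. Such a walk may miss almost every vertex. For uniform points in a box there is an exact threshold at $\lambda ng^2$ steps, where $\lambda$ is the spectral gap of the limiting diffusion. Below it no estimator beats a constant guess. Above it a polynomial-time estimator built from sampled LTHTs does.

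## 1 Introduction

Hashimoto, Sun and Jaakkola [9] study graphs whose edges join vertices that are close in a hidden space. They show that expected hitting times forget this geometry, while Laplace transforms of hitting times retain it. Their theorems concern exact expectations, and their experiments estimate those expectations by running walks. We ask how much walking is needed.

Hitting a given vertex takes on the order of $n$ steps, so one might expect that $n$ steps are necessary. The correct scale is $ng^2=o(n)$. A walk crosses the domain in about $g^{-2}$ steps. If its total length is $cng^2$, then each such stretch shares about $c$ vertices with the rest of the walk. These rare repeats tie the stretches together, and they carry all the available information.

We prove three results. First, distances can be recovered to arbitrary accuracy when $c$ is large (Theorem 4.5), but not with vanishing error for any fixed $c$ (Theorem 3.2). Second, when the stationary distribution is asymptotically uniform, nothing can be learned about distances for $c$ below the log-Sobolev constant of the limiting diffusion (Theorem 3.5). Third, in the same setting sampled LTHTs are informative for $c$ above its spectral gap (Theorem 4.3). On a box these two constants coincide. For the $g$-ball graph of uniform points in the unit cube of $\mathbb R^d$, the threshold is therefore

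$$T^*=\frac{\pi^2}{2(d+2)}\,ng^2 .$$

On the sparsest graphs allowed in [9] this is $n^{d/(d+2)+o(1)}$ steps. Three lines of earlier work are relevant.

**Metric recovery:** The estimators of [2, 8, 9, 11] take the graph as input. The work closest in aim to ours is [7], which recovers a metric from random walk co-occurrences in the limit of a large corpus. We know of no earlier determination of the walk length needed for metric recovery.

**Learning from a trajectory:** Accurate clustering of a block Markov chain with a fixed block matrix takes $\omega(n)$ steps [20]. The co-occurrence bounds of [18] are additive, and at the precision needed here they also require more than $n$ steps. Edge reconstruction from co-visits is limited by how much of the graph the walk covers [12]. In our regime the coverage tends to zero.

**Reconstruction on trees:** Our threshold is of Kesten–Stigum type [13]. The reduction to a tree follows the strategy of [16], and the information bound on that tree adapts the entropy contraction argument of [4, 5]. The estimator borrows self-avoiding path statistics from [10, 15] and products of distinct samples from [14]. The new difficulty is that our observations are dependent over an unbounded number of steps.

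## 2 Random walks on spatial graphs

### 2.1 The model

Let $d\ge2$, and let $D\subset\mathbb R^d$ be a box or a convex body with smooth boundary. Let the density $p$ and the local scale $\bar\varepsilon$ be positive $C^1$ functions on $D$. Let $h:[0,\infty)\to[0,1]$ have bounded variation, support in $[0,1]$ and positive integral.

**Definition 2.1** (Spatial graph, after [8, 9]). *The vertices are $n$ independent draws from $p$. Each directed edge $u\to v$ is present independently with probability $h\big(|u-v|/(g\bar\varepsilon(u))\big)$.*

As in [9], we assume $g\to0$ and $ng^{d+2}/\log n\to\infty$. Write

$$\gamma=g^2,\qquad k=ng^d,\qquad N=n\gamma^2\to\infty .$$

Let $P$ be the transition matrix of the simple random walk and $\pi_n$ its stationary distribution. Constants $C$ do not depend on $n$.

### 2.2 The local limit

With $1/\gamma$ steps per unit time, the limit of the walk is the reflecting diffusion $Y$ with generator

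$$\mathcal L=\frac\theta2\,\bar\varepsilon^2\,(\Delta+2\nabla\log p\cdot\nabla),\qquad \theta=\frac{\int z_1^2h(|z|)\,dz}{\int h(|z|)\,dz}.$$

This is the process of [9, Theorem 2.2], where $\theta$ appears as $1/3$, its value for the flat kernel on the line. It is reversible for the probability measure $\nu=\hat\pi p\,dx$, where $\hat\pi\propto p/\bar\varepsilon^2$. Its transition density $q_\tau(x,y)$ with respect to $\nu$ is positive and continuous on $(0,\infty)\times D\times D$ [6]. We rescale $g$ so that $\int\bar\varepsilon\,d\nu=1$. The model is *balanced* if $\hat\pi\equiv1$.

Let $\lambda$ be the spectral gap of $-\mathcal L$. The log-Sobolev constant $\alpha\in(0,\lambda]$ is the largest number such that

$$\operatorname{Ent}_\nu(e^{\tau\mathcal L}f)\le e^{-2\alpha\tau}\operatorname{Ent}_\nu(f)\qquad\text{for all } f\ge0,\ \tau\ge0. \tag{1}$$

A function of vertices converges *in mean* if the average absolute difference from its limit tends to zero. The following result takes the place of the regularity conjecture assumed in [9].

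**Proposition 2.2.** *Almost surely, for large $n$:*

*(a) $1/C\le n\pi_n(v)\le C$ for all $v$.*

*(b) $nP^i(u,v)\le C(1+(i\gamma)^{-d/2})$ for $i\ge1$, and $n|P^i(u,v)-\pi_n(v)|\le Ce^{-i\gamma/C}$ for $i\ge1/\gamma$.*

*(c) $n\pi_n\to\hat\pi$ in mean. If $i\gamma\to\tau>0$, then $nP^i(u,v)\to q_\tau(u,v)\hat\pi(v)$ in mean.*

*Proof.* See Section S1. □

From now on we fix such a sequence of graphs. Since $\log n/k=o(\gamma)$ and $1/(n\gamma)=o(\gamma)$, part (b) gives, for every fixed $A$,

$$\sum_{1\le i\le A/\gamma}\max_{u,v}P^i(u,v)=o(\gamma),\qquad \sum_{i\ge1}\max_{u,v}|P^i(u,v)-\pi_n(v)|=o(\gamma). \tag{2}$$

In particular, a stretch of $A/\gamma$ steps repeats a vertex with probability $o(1)$. By (a), all column sums of all powers of $P$ are at most $C$.

### 2.3 What is observed

Let $X_0,\dots,X_T$ be a stationary walk with $T=\lfloor cn\gamma\rfloor$. If the vertices carry random names, seeing the names along the walk amounts to seeing its *pattern*

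$$\Pi=\{(i,j):X_i=X_j\}.$$

We wish to estimate $|X_s-X_t|$. We assume that the times $0,s,t,T$ are *separated*, meaning pairwise at least $\sqrt N/\gamma$ apart. This holds for all but a vanishing fraction of pairs $s,t$.

**Definition 2.3.** *Weak recovery is possible if some estimator $\hat d(\Pi)$ satisfies*

$$\limsup_n\ \mathbb E\big(\hat d-|X_s-X_t|\big)^2<\operatorname{Var}|y-y'|,$$

*where $y,y'$ are independent with law $\nu$.*

Our lower bounds allow the estimator to know the graph and all coordinates, though not which name belongs to which vertex. Our estimators use only $\Pi$, $n$, $g$ and finitely many tuning constants, which may depend on the model.

## 3 Short walks do not determine distances

### 3.1 Repeats are rare

A *bridge* is the walk conditioned on both endpoints.

**Lemma 3.1.** *Let $|A|\le C/\gamma$, $l\le T$ and $l\gamma\to\infty$. Uniformly in $A$ and the endpoints, the interior of a bridge of length $l$ avoids $A$ with probability $e^{-l\pi_n(A)}+o(1)$.*

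*Proof.* We compute factorial moments in Section S2.1. □

**Theorem 3.2.** *For every $c$ there is $\delta>0$ such that, for large $n$, every estimator of $|X_s-X_t|$ errs by more than $\delta$ with probability at least $\delta$.*

*Proof.* Choose $w\asymp1/\gamma$ so large that $P^{2w}(u,v)\ge\pi_n(v)/2$ for all $u,v$. Let $U=\{i:|i-s|<w\}$. Condition on $X_0$, $X_T$ and $X_{s-w},\dots,X_{s+w}$. By (2) and Lemma 3.1, with probability at least $e^{-Cc}-o(1)$ no time in $U$ takes part in a repeat.

On that event the estimator equals a function of $(X_i)_{i\notin U}$. Given these variables, which include $X_t$, each value of $X_s$ has probability at most $C/n$. So any such function is within $\delta$ of $|X_s-X_t|$ with probability at most $C\delta+o(1)$. Take $\delta$ small. □

### 3.2 Below the log-Sobolev constant

In a balanced model, the pattern near time $s$ resembles the following random tree. Start with a copy of $[-L,L]$, whose center is the root. Place Poisson points of rate $c$ on it, and glue the center of a new copy to each. Continue through generation $R$.

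Run the stationary diffusion along this tree. Reveal the tree, the positions at the ends of all intervals, and the positions at the Poisson points of the generation-$R$ intervals. Let $I_R$ be the mutual information between these data and the position of the root.

**Lemma 3.3.** *In a balanced model, let $f$ be continuous with $|f|\le1$ and $\int f\,d\nu=0$. For all $R$ and $L\ge1$,*

$$\limsup_n\ \mathbb E\,\big|\mathbb E[f(X_s)\mid\Pi,X_t]\big|\le\sqrt{2I_R}.$$

*Proof.* See Section S2.2. □

**Lemma 3.4.** *For $L\ge1$ we have $I_0\le C$ and $I_R\le(c/\alpha)I_{R-1}+Ce^{-2\alpha L}$, with $C$ independent of $R$ and $L$.*

*Proof.* We use two facts. Information about a position is subadditive over observations that are conditionally independent given that position. Also, if $O$ depends on $Y_0$ only through $Y_\tau$, then

$$I(Y_0;O)\le e^{-2\alpha\tau}I(Y_\tau;O).$$

Indeed, by reversibility the posterior density of $Y_0$ is $e^{\tau\mathcal L}$ applied to that of $Y_\tau$, so (1) applies.

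Proposition 2.2 gives $q_\tau\le C(1+\tau^{-d/2})$. Hence

$$\iota(\tau):=I(Y_0;Y_\tau)\le Ce^{-2\alpha\tau}\big(1+\log_+(1/\tau)\big).$$

When $R=0$, only the nearest revealed point on each side of the root matters. The logarithm is integrable, so $I_0\le C$.

For $R\ge1$, fix the tree. Let $\tau_1<\dots<\tau_j$ be the Poisson points on one side of the root, with $\tau_0=0$. Let $I^{(i)}$ be the information about the position at $\tau_i$ in the subtree glued there. Applying the two facts alternately bounds the information from this side by

$$\sum_{i=1}^je^{-2\alpha\tau_i}I^{(i)}+e^{-2\alpha\tau_j}\iota(L-\tau_j).$$

The expectation of this bound is at most $\frac c{2\alpha}I_{R-1}+Ce^{-2\alpha L}$. Add the two sides. □

**Theorem 3.5.** *In a balanced model with $c<\alpha$, for every continuous $F$,*

$$\mathbb E[F(X_s,X_t)\mid\Pi]\to\iint F\,d\nu\,d\nu\quad\text{in probability.}$$

*In particular, weak recovery is impossible.*

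*Proof.* Let $R,L\to\infty$ in the two lemmas. Then $\mathbb E[f(X_s)\mid\Pi,X_t]\to\int f\,d\nu$ in $L^1$ for every continuous $f$, and likewise with $s$ and $t$ exchanged. This proves the claim for products $f(x)f'(y)$, whose span is uniformly dense. For $F=|x-y|$ it says that the best estimator is asymptotically constant. □

## 4 Distances from sampled LTHTs

### 4.1 The estimator

The construction has three steps: (1) we form sampled LTHT matrices; (2) we estimate a polynomial of their mean without bias; (3) we bound the variance of that estimate.

**(1) Sampled LTHT matrices:** Let $m\asymp\log N$, with a constant fixed below, and let $b>0$. Reserve the $\lfloor b/\gamma\rfloor$ steps after each of $s$ and $t$. From the remaining time choose $m$ blocks of equal length $B$, leaving gaps of at least $m/\gamma$ between all these intervals. Since $m^2/\gamma=o(T)$, we can arrange $mB\sim T$.

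By Proposition 2.2(b), these pieces of the walk are within $Cme^{-m/C}=o(1)$ in total variation of independent stationary pieces. We analyze the independent model. Conclusions about probabilities and bounded estimators then transfer to the walk.

Let $\omega\ge0$ be a nonzero, bounded, piecewise continuous weight supported in $[\tau_0,\tau_1]\subset(0,\infty)$. For block $a$ define

$$M_a(u,v)=\frac{n\gamma}B\sum_{i,j\in\text{block }a}\omega(\gamma|i-j|)\,\mathbf 1\{X_i=u,\ X_j=v\}.$$

For $\omega(\tau)=e^{-\beta\tau}$ on its support, this is a truncated and symmetrized sample LTHT with discount $\beta\gamma$. The reason is that, by (2), almost every visit in the window is a first visit.

Let $K=\mathbb EM_a$. By Proposition 2.2, $nK$ is bounded and converges in mean to

$$\kappa(x,y)=2\hat\pi(x)\hat\pi(y)\int\omega(\tau)q_\tau(x,y)\,d\tau .$$

Let $\mathcal K$ be the positive semidefinite operator with this kernel on $L^2(p)$. Denote its eigenvalues by $\mu_j$ and its orthonormal eigenfunctions by $\varphi_j$. Under the identification of Section S1.3, $K\to\mathcal K$ in Hilbert–Schmidt norm. The *noise level* $\sigma$ is given by

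$$\sigma^2=\frac2c\,\|\hat\pi\|_\infty\int\omega^2 .$$

**(2) An unbiased polynomial filter:** Fix $z_0>\sigma$ that is not an eigenvalue of $\mathcal K$. Assign a real value $f(\mu)$ to each eigenvalue $\mu>z_0$. Our target is the continuous kernel

$$\kappa_f(x,y)=\sum_{\mu_j>z_0}f(\mu_j)\varphi_j(x)\varphi_j(y).$$

Take the disc $|z|\le z_0$ and a small disc about each eigenvalue $\mu>z_0$, all disjoint. Let $\Gamma$ be their boundary. Extend $f$ by $0$ on the first disc and by constants on the others.

The Bernstein–Walsh theorem [19] says that a function holomorphic near a compact set with connected complement has polynomial approximations with geometrically decaying error. So there is a real polynomial $Q(z)=\sum_{j=1}^\ell Q_jz^j$, with $\ell\asymp\log N$, such that $|Q-f|\le1/N$ on the discs. Put

$$\widehat Q=\sum_{j=1}^\ell Q_j\operatorname*{avg}_{a_1,\dots,a_j\text{ distinct}}M_{a_1}\cdots M_{a_j},\qquad Z=n\,\xi^{\mathsf T}\widehat Q\,\xi' .$$

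Here $\xi,\xi'$ are the empirical distributions of the two reserved stretches, replaced by zero if the stretch repeats a vertex. Both have $\ell^1$ norm at most $1$ and entries at most $C\gamma$.

The statistic $Z$ depends only on $\Pi$. Dynamic programming over the $2^m=n^{O(1)}$ sets of blocks computes it in polynomial time.

**(3) The variance:** For large $n$ the spectrum of $K$ lies inside $\Gamma$ and stays a fixed distance from it. For $z\in\Gamma$ write $G=(z-K)^{-1}=(I+S)/z$. Then $S=(K+KGK)/z$, so

$$|S(u,v)|\le C/n. \tag{3}$$

Let $\Delta_a=M_a-K$ and

$$Z_r(z)=n\operatorname*{avg}_{a_1,\dots,a_r\text{ distinct}}\xi^{\mathsf T}(I+S)\Delta_{a_1}(I+S)\cdots\Delta_{a_r}(I+S)\xi' .$$

Let $Z_r^0$ be the same expression with $S=0$.

**Lemma 4.1.** *Let $\sigma'>\sigma$, and let $m/\ell$ be a sufficiently large constant. For large $n$, all $1\le r\le\ell$ and all $z\in\Gamma$,*

$$\mathbb E|Z_r^0|^2\le CN\sigma'^{\,2r},\qquad \mathbb E|Z_r(z)-Z_r^0|^2\le C\sigma'^{\,2r}.$$

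*The constant depends on $c$ and $\sigma'$ only through $\sigma'/\sigma$.*

*Proof.* See Section S3. □

**Theorem 4.2.** *We have $Z=\kappa_f(X_s,X_t)+e_1+e_2$, where:*

- *$\limsup_n\mathbb Ee_1^2\to0$ as $b\to0$, uniformly in $c$.*
- *$\mathbb E[e_2\mid X_s,X_t]=0$ and $\limsup_n\mathbb Ee_2^2<\infty$. With $\omega,z_0,f,b$ fixed, this limit superior is $O(1/c)$ as $c\to\infty$.*

*Proof.* Substitute $M_a=K+\Delta_a$ in $\widehat Q$. The integral $\frac1{2\pi i}\oint_\Gamma z^jG\Delta_{a_1}G\cdots\Delta_{a_r}G\,dz$ is the sum of $K^{j_0}\Delta_{a_1}\cdots\Delta_{a_r}K^{j_r}$ over $j_0+\dots+j_r=j-r$. Therefore

$$Z=n\,\xi^{\mathsf T}Q(K)\xi'+e_2,\qquad e_2=\sum_{r=1}^\ell\frac1{2\pi i}\oint_\Gamma\frac{Q(z)}{z^{r+1}}Z_r(z)\,dz .$$

Since $Q(0)=0$, we have $Q(K)=\frac1{2\pi i}\oint_\Gamma z^{-1}Q(z)S\,dz$. By (3) and the convergence $K\to\mathcal K$, the matrix $nQ(K)$ is bounded and converges in mean to $\kappa_f$. The first term is thus $\xi^{\mathsf T}\kappa_f\xi'+o(1)$ in $L^2$. By Proposition 2.2(c), the mean displacement within a reserved stretch tends to zero with $b$. This proves the claim about $e_1$.

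The matrices $\Delta_a$ are centered and independent of each other and of the reserved stretches. So $e_2$ has conditional mean zero.

Apply Lemma 4.1 with $\sigma'=\min\{2\sigma,(\sigma+z_0)/2\}$. The large term $Z_r^0$ does not depend on $z$, so it contributes nothing on the small circles. On $|z|=z_0$ it is multiplied by $|Q|\le1/N$. Hence $\|e_2\|_2\le C\sum_{r\ge1}(\sigma'/z_0)^r$, which gives the remaining claims. □

### 4.2 The threshold

**Theorem 4.3.** *In a balanced model with $c>\lambda$, weak recovery is possible in polynomial time.*

*Proof.* Take $\omega(\tau)=e^{-\lambda\tau}$ on $[\tau_0,\tau_1]$. The $\lambda$-eigenspace of $-\mathcal L$ is then an eigenspace of $\mathcal K$. Its eigenvalue and the noise level are

$$\mu=2\int_{\tau_0}^{\tau_1}e^{-2\lambda\tau}d\tau,\qquad\sigma^2=\mu/c .$$

As $\tau_0\to0$ and $\tau_1\to\infty$, we have $\mu\to1/\lambda$. So we can arrange $c\mu>1$, which means $\mu>\sigma$. Choose $z_0\in(\sigma,\mu)$, and let $f$ be the indicator of $\mu$.

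Every nonzero signed measure $\zeta$ on $D$ of total mass zero satisfies $\iint|x-y|\,d\zeta\,d\zeta<0$ [22]. Apply this to $\zeta=\varphi_j\nu$ for the eigenfunctions with eigenvalue $\mu$. It shows that $\kappa_f(y,y')$ has strictly negative covariance with $|y-y'|$.

Let $\bar d=\mathbb E|y-y'|$. For small $b$, Theorem 4.2 shows that $\mathbb E[Z(|X_s-X_t|-\bar d)]$ stays below a negative constant, while $\mathbb EZ^2$ stays bounded. For a small constant $\eta>0$, the estimator $\bar d-\eta Z$ therefore improves on $\bar d$ by a constant. Clipping it to $[0,\operatorname{diam}D]$ makes it bounded and cannot increase its error. □

**Corollary 4.4** (Sharp threshold). *Let $D$ be a box with longest side $a$, let $p$ be uniform, and let $\bar\varepsilon\equiv1$. Weak recovery is impossible if $c<\theta\pi^2/(2a^2)$. It is possible in polynomial time if $c>\theta\pi^2/(2a^2)$.*

*Proof.* On $[0,1]$ one has $\operatorname{Ent}(f^2)\le2\pi^{-2}\int f'^2$ ([23]; see [1, Section 5.7]). This inequality tensorizes and implies the entropy decay (1) [1, Section 5.2]. So $\alpha=\lambda=\theta\pi^2/(2a^2)$, and Theorems 3.5 and 4.3 meet. □

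The ball graph has $\theta=1/(d+2)$, which gives the formula in the introduction.

The proof also selects the discount. For a general weight, the condition $\mu>\sigma$ reads

$$c>\frac{\int\omega^2}{2\big(\int\omega\,e^{-\lambda\tau}d\tau\big)^2}.$$

By Cauchy–Schwarz the right side is at least $\lambda$, with equality only for the untruncated weight $\omega\propto e^{-\lambda\tau}$. An LTHT with parameter $\beta$ gives $(\beta+\lambda)^2/(4\beta)$. The best flat co-occurrence window gives about $1.23\lambda$.

### 4.3 Consistency

**Theorem 4.5.** *For every spatial graph of Definition 2.1 and every $\delta>0$, there is $c_\delta$ with the following property. If $c\ge c_\delta$ and $n$ is large, a polynomial-time estimator recovers $|X_s-X_t|$ within $\delta$ with probability at least $1-\delta$.*

*Proof.* For any weight $\omega$, we can estimate $\kappa(X_s,X_t)$ to any accuracy and confidence. To do so, use Theorem 4.2 with $f(\mu)=\mu$, taking first $z_0$ small, then $b$ small, then $c$ large.

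**Intrinsic distance:** Let $\rho$ be the geodesic distance of the metric $|dx|/(\sqrt\theta\,\bar\varepsilon)$. Varadhan's formula for the Neumann heat kernel [17] states that $2\tau\log q_\tau(x,y)\to-\rho(x,y)^2$ as $\tau\to0$, for interior $x,y$. Laplace's method then gives, for $x\ne y$,

$$-\frac1{\sqrt{2\beta}}\log\Big(2\hat\pi(x)\hat\pi(y)\int_0^\infty e^{-\beta\tau}q_\tau(x,y)\,d\tau\Big)\to\rho(x,y)\qquad(\beta\to\infty).$$

Take $\beta$ large, and then $\omega=e^{-\beta\tau}$ on a wide interval. Then $-\log Z/\sqrt{2\beta}$ estimates $\rho(X_s,X_t)$ as well as we like. If $\bar\varepsilon$ is constant, this finishes the proof.

**Local scale:** Choose a large fixed number of separated times, including $s$ and $t$. Their positions $y_i$, which we call landmarks, are asymptotically independent with law $\nu$. We can estimate every $\rho(y_i,y_j)$. A weight supported on large lags estimates the products $\hat\pi(y_i)\hat\pi(y_j)$, and hence every $\hat\pi(y_i)$. Suppose first that these values are exact.

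A $\rho$-ball of small radius $r$ about $y$ has $\nu$-measure

$$(C_0+o(1))\,r^d\,\hat\pi(y)^2\,\bar\varepsilon(y)^{d+2}$$

if it misses $\partial D$, and at most this otherwise. Here $C_0$ does not depend on $y$. Let $V_j$ be the fraction of landmarks within $\rho$-distance $r$ of $y_j$. Set

$$\hat\varepsilon_i\propto\max\big\{(V_j/\hat\pi(y_j)^2)^{1/(d+2)}:\rho(y_i,y_j)\le\sqrt r\big\},$$

normalized to average one. The maximum removes the boundary effect. As the number of landmarks grows and then $r\to0$, we get $\max_i|\hat\varepsilon_i-\bar\varepsilon(y_i)|\to0$ in probability.

**Euclidean distance:** Join landmarks with $\rho(y_i,y_j)\le r$ by an edge of length $\sqrt\theta\,\hat\varepsilon_i\,\rho(y_i,y_j)$. This length is $(1+o(1))|y_i-y_j|$. Since $D$ is convex, the shortest path distances converge to Euclidean distances.

For a fixed number of landmarks and generic $r$, the output is almost surely continuous in its finitely many inputs. Sufficiently accurate estimates may therefore replace the exact values. □

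## 5 Conclusion

On the order of $ng^2$ steps of one walk are necessary and sufficient to recover distances on a spatial graph to a fixed accuracy. On a box the exact threshold is $\lambda ng^2$, and sampled LTHTs with discount $\lambda g^2$ attain it.

We have not located the threshold for balanced models with $\alpha<\lambda$, nor treated the critical value $c=\lambda$. Nearest-neighbor graphs, whose radii depend on the sample, are outside Definition 2.1. Sections 3 and 4 use the graph only through Proposition 2.2, so that is the statement one would have to extend.

# Supplementary materials and proofs

## S1 The local limit

We prove Proposition 2.2. The proof uses a discrete form of Stampacchia's level set method [21] and the Nash argument of [3].

### S1.1 The stationary distribution

Map the unit cube onto $D$ by a bi-Lipschitz map. Cut the cube into dyadic cubes whose side is a small multiple of $g$, up to a factor of two, and call their images *cells*. An *$L$-cube* is the image of a dyadic cube made of $L^d$ cells. Write $u\sim v$ if $u,v$ lie in equal or adjacent cells.

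By Bernstein's inequality and Borel–Cantelli, almost surely for large $n$:

1. All cell populations, in-degrees and out-degrees are of order $k$.
2. If $u\sim v$, they have at least $k/C$ common out-neighbors and $k/C$ common in-neighbors.
3. For each vertex and cell, the numbers of edges between them in the two directions differ by at most $Cgk$.

For item 2, note that $h$ is bounded below on some interval. For item 3, the means differ by $O(gk)$ because $\bar\varepsilon$ is Lipschitz and $h$ has bounded variation. The fluctuations are $O(\sqrt{k\log n})=o(gk)$.

Let $f_L$ be the average of $f$ on each $L$-cube. The lattice Poincaré inequality, applied to cell averages, gives

$$\sum_v|f-f_L|^e\le\frac{CL^e}k\sum_{u\sim v}|f(u)-f(v)|^e,\qquad e=1,2. \tag{4}$$

Put $|\nabla f|=\sum_{u\to v}|f(u)-f(v)|$. By item 2, $\sum_{u\sim v}|f(u)-f(v)|\le C|\nabla f|$. We also have

$$\Big|\sum_{u\to v}\big(f(v)-f(u)\big)\Big|\le Cg\,|\nabla f| . \tag{5}$$

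To see this, split $f=(f-f_1)+f_1$ and use item 3. The first part contributes at most $Cgk\sum|f-f_1|$. The second contributes at most $Cgk^2$ times the sum of the absolute differences of $f_1$ over adjacent cells. Both are $O(g|\nabla f|)$. Applied to indicators, (5) shows that the graph is strongly connected.

Let $w=\log(\pi_n/\mathrm{outdeg})$. Stationarity says that $\sum_{u\to v}e^{w(u)}(\psi(v)-\psi(u))=0$ for all $\psi$. Take $F=(w-a)_+$ and $\psi=\int_a^{w\vee a}e^{-x}dx$. Then (5) gives

$$\sum_{u\to v}\int_{w(u)}^{w(v)}\big(1-e^{w(u)-x}\big)\mathbf 1_{x>a}\,dx\le Cg\,|\nabla F|.$$

With $z=|F(u)-F(v)|$, each integral is at least $\int_0^z(1-e^{-x})dx\ge2Cgz-C'g^2\mathbf 1_{z>0}$. Hence

$$|\nabla F|\le Cgk\,\#\{F>0\}. \tag{6}$$

Using $\mathbf 1_{x<a}$ instead gives (6) for $F=(a-w)_+$.

Suppose $\#\{F>0\}=yn\le n/2$. Choose $L\le C(1+y^{1/d}/g)$ so that every $L$-cube has at least $2yn$ vertices. Then $F$ vanishes on half of each $L$-cube. By (4) and (6),

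$$\sum F\le2\sum|F-F_L|\le C(g+y^{1/d})\,yn .$$

So moving the level $a$ by $2C(g+y^{1/d})$ halves the set $\{F>0\}$.

Starting from a median $w_0$, we find that at most $2^{-j}n$ vertices have $|w-w_0|>C(1+jg)$. Since $g\log(1/g)$ is bounded, enlarging $C$ lets us replace $n$ in this bound by any fixed small multiple of $k$. It follows that

$$\pi_n(v)=\sum_{u\to v}e^{w(u)}\asymp ke^{w_0}$$

for every $v$. This proves (a).

### S1.2 Transition probabilities

Use $L^2(\pi_n)$ norms, and let $H$ be $P$ or its adjoint. The difference $\|f\|^2-\|Hf\|^2$ is the mean variance of $f$ after one step. By (a) and item 2, it is at least $(Cnk)^{-1}\sum_{u\sim v}(f(u)-f(v))^2$. So (4) yields

$$\|f-f_L\|^2\le CL^2\big(\|f\|^2-\|Hf\|^2\big). \tag{7}$$

Also $\|f_L\|^2\le C(Lg)^{-d}\|f\|_1^2$.

Let $a_i=\|H^i(\mathbf 1_v/\pi_n(v))\|^2$. Then $a_1\le Cg^{-d}$, and

$$a_i\le CL^2(a_i-a_{i+1})+C(Lg)^{-d}.$$

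Thus $O(L^2)$ steps reduce $a_i$ from $2C(Lg/2)^{-d}$ to $2C(Lg)^{-d}$. Summing over dyadic $L$ gives $a_i\le C(1+(i\gamma)^{-d/2})$.

Cauchy–Schwarz now gives the first bound in (b), the case $i=1$ being item 1. For the largest $L$, (7) shows that $P$ contracts mean-zero functions by $1-\gamma/C$. Together with the bound on $a_i$, this gives the second.

### S1.3 Identification of the limit

Choose maps from $D$ to the vertex set that send $p$ to the uniform measure and converge to the identity in measure. They identify functions of vertices with functions on $D$.

Let $\psi$ be a finite combination of Neumann eigenfunctions of $\Delta$ on $D$. Such functions are smooth up to the boundary. They form a core for $\mathcal L$, which has the same domain as the Neumann Laplacian and an equivalent graph norm.

By Bernstein's inequality and Taylor expansion, $(P\psi-\psi)/\gamma\to\mathcal L\psi$ uniformly at distance more than $Cg$ from $\partial D$. The quotient is bounded elsewhere. Indeed, the mean step there is $O(g^2)$ apart from components of size $O(g)$ normal to nearby faces, and the derivatives of $\psi$ in those directions are $O(g)$.

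Let $\mathcal L\varphi=-\lambda'\varphi$, and choose $\psi$ within $\eta$ of $\varphi$ in graph norm. For large $n$ we have $\|P\psi-(1-\lambda'\gamma)\psi\|\le C\eta\gamma$. Telescoping and letting $\eta\to0$ gives $P^i\varphi\to e^{-\lambda'\tau}\varphi$. Hence the bounded kernels $nP^i(u,v)$ converge weakly to $q_\tau(u,v)\hat\pi(v)$. Letting $\tau\to\infty$ and using (b), we also get $n\pi_n\to\hat\pi$ weakly.

It remains to make both limits strong. By (6), $|\nabla w|\le Cgkn$. So by (4), $w-w_0$ is within $CLg$ in mean of a bounded function that is constant on $L$-cubes. It is therefore precompact in $L^1$. Since $\mathrm{outdeg}/k$ converges in mean, so does $n\pi_n$.

Finally, let $A_i$ be the squared norm of $P^i(u,v)/\pi_n(v)$ in $L^2(\pi_n\otimes\pi_n)$. It is nonincreasing, and bounded for $i\gamma\ge\tau/2$. For small $\eta$ there is therefore $j<i$ with $j\gamma\ge\tau-\eta$ and $A_j-A_{j+1}\le C_\eta\gamma$.

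Applying (7) in each variable shows that the kernels at time $j$ are precompact in $L^2$. Thus $\limsup A_i\le\limsup A_j\le\|q_{\tau-\eta}\|^2$. Let $\eta\to0$. Weak convergence together with this norm bound proves (c). □

## S2 The structure of repeats

### S2.1 Proof of Lemma 3.1

Let $V$ count the interior visits to $A$ of a bridge from $u$ to $v$. For fixed $j\ge1$,

$$\mathbb E\binom Vj=\frac1{P^l(u,v)}\sum_{\substack{l_0+\dots+l_j=l\\ l_i\ge1}}\ \sum_{a_1,\dots,a_j\in A}P^{l_0}(u,a_1)\cdots P^{l_j}(a_j,v).$$

Write each transition probability as $\pi_n$ plus an error. Since $P^l(u,v)\sim\pi_n(v)$, the term without errors is $(l\pi_n(A))^j/j!+o(1)$.

Consider a term with $i$ errors, where $1\le i\le j$. Use the constraint to eliminate the length of one factor $\pi_n$. By (2), the term is at most

$$C|A|^j(T/n)^{j-i}\,o(\gamma^i)=o(1).$$

If all factors are errors, the longest one is at most $C/n$, and the term is at most $C|A|^jo(\gamma^j)=o(1)$. The means $l\pi_n(A)$ are bounded, so the Bonferroni inequalities finish the proof. □

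### S2.2 Proof of Lemma 3.3

The *window* of a time $j$ is $\{i:|i-j|<w\}$, where $w=\lfloor L/\gamma\rfloor$. Its ends are $j\pm w$.

A *plan* is a rooted tree of height at most $R+1$ with the following labels. Each node $x$ has a time $j_x$, and the root has time $s$. Each other node also has a time $i_x$ in the window of its parent's time. Let $e$ be the number of non-root nodes. Let $U$ be the union of the windows of the $j_x$ over nodes of depth at most $R$.

The *marked times* are $0,t,T$, all $i_x$ and $j_x$, and the ends of these windows. Fix $\delta>0$. Call the plan *regular* if:

- $e\le1/\delta$;
- the marked times are at least $\delta/\gamma$ apart;
- the times $0,t,T$ and all $j_x$ are separated.

Let $E_1$ be the event that $X_{i_x}=X_{j_x}$ for all non-root $x$. Let $E_2$ be the event that no other repeat involves a time in $U$. On $E_1\cap E_2$ the plan can be read from $\Pi$ one generation at a time, so these events are disjoint for different plans. On the same event, $(\Pi,X_t)$ is determined by the plan and $X^{\rm out}=(X_i)_{i\notin U}$.

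The estimates below hold along every sequence of regular plans, and hence uniformly.

**Marked positions:** The law of the positions at marked times is one factor $\pi_n$ times a product of transition probabilities. By Proposition 2.2, $n$ times each factor is bounded. Within a window it is close in mean to the corresponding $q_\tau$, and otherwise it is close in mean to $1$. Imposing $E_1$ never identifies the two arguments of a factor.

Therefore $\mathbb P(E_1)\sim n^{-e}$. Under $\mathbb Q=\mathbb P(\cdot\mid E_1)$, the marked positions have a bounded density with respect to the uniform measure. This density is close in mean to that of the diffusion on the corresponding tree of intervals, together with independent positions for $0,t,T$.

**The absence of other repeats is uninformative:** We claim that

$$\mathbb Q(E_2\mid X^{\rm out},\text{ marked positions})=e^{-c\gamma|U|}+o(1)\quad\text{in }L^2(\mathbb Q). \tag{8}$$

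Given the marked positions, the walk consists of independent bridges. With probability $1-o(1)$, the marked positions are distinct except as planned, and each bridge inside a window has $nP^l(u,v)\ge1/C$. Such a bridge has three properties.

First, at time $i$ it is at any given vertex with probability at most $C\max P^{\min(i,l-i)}$. By (2), its interior meets any given set of size $O(1/\gamma)$ with probability $o(1)$.

Second, its interior times $i<j$ form a repeat with probability

$$\sum_xP^i(u,x)P^{j-i}(x,x)P^{l-j}(x,v)\big/P^l(u,v).$$

The longest factor is at most $CP^l(u,v)$. One of the other two sums to $O(1)$ over $x$, and we bound the last by its maximum. By (2), the sum over $i,j$ is $o(1)$.

Third, away from its first and last $\eta/\gamma$ steps, its marginals are at most $C_\eta/n$. Since $n\pi_n\to1$ in mean, the average of $n\pi_n$ along the bridge tends to $1$ in probability.

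Consequently, with probability $1-o(1)$, there are no unplanned repeats among the times of $U$ and the marked times. Moreover, the set $A=\{X_i:i\in U\}$ satisfies $T\pi_n(A)=c\gamma|U|+o(1)$. Lemma 3.1, applied to the remaining bridges, shows that the left side of (8) has mean $e^{-c\gamma|U|}+o(1)$.

For its second moment, take two conditionally independent copies of the bridges inside the windows. By the first property their interiors are disjoint with probability $1-o(1)$. Applying Lemma 3.1 to their union gives $e^{-2c\gamma|U|}+o(1)$. This proves (8).

**Summing over plans:** Let $\chi(\Pi,X_t)$ take values in $[-1,1]$. On $E_1\cap E_2$ it equals a function of $X^{\rm out}$. Given the marked positions, the law of $X^{\rm out}$ depends only on those outside $U$. The two previous steps therefore give

$$\mathbb P(E_1\cap E_2)=n^{-e}\big(e^{-c\gamma|U|}+o(1)\big),$$

$$\big|\mathbb E[f(X_s)\chi;\,E_1\cap E_2]\big|\le n^{-e}\big(e^{-c\gamma|U|}\Psi+o(1)\big).$$

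Here $\Psi=\mathbb E\,|\mathbb E[f(\text{root})\mid\text{revealed positions}]|$, computed on the corresponding tree of intervals. It is continuous in the edge lengths.

Each $j_x$ has $(1+o(1))cn\gamma$ choices, and each rescaled time $\gamma i_x$ ranges over a grid of mesh $\gamma$. The sums over regular plans are thus Riemann sums for the law of the Poisson tree, restricted to trees that satisfy the size and spacing conditions. These trees have probability tending to one as $\delta\to0$.

The first formula then shows that regular plans account for all but an arbitrarily small probability. The second gives $\limsup_n|\mathbb E f(X_s)\chi|\le\mathbb E\Psi$. Finally, $\mathbb E\Psi\le\sqrt{2I_R}$ by the inequalities of Pinsker and Jensen. □

## S3 The variance of the estimator

We prove Lemma 4.1 conditionally on $\xi,\xi'$.

### S3.1 One block

Let $\Omega$ be the matrix with all entries $1/n$, and put

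$$J=\sum_{1\le i\le(2\tau_1+1)/\gamma}\big(P^i+(P^i)^{\mathsf T}+\Omega\big).$$

This matrix is symmetric, with row sums at most $C/\gamma$. By (2), its entries are at most $\eta_n\gamma$, where $\eta_n\to0$. Also put

$$W(u,v)=\frac1m\Big(\frac{n\gamma}B\Big)^2\sum_{i,j\in\text{block }1}\omega(\gamma|i-j|)^2\,\mathbb P(X_i=u,X_j=v).$$

Then $W\le C\sigma^2/n$ entrywise. The kernel $nW$ converges in mean to $\frac2c\hat\pi(x)\hat\pi(y)\int\omega^2q_\tau\,d\tau$. Since $e^{\tau\mathcal L}$ is a contraction on $L^2(\nu)$, it follows that $\|W\|_{\rm op}\le\sigma^2+o(1)$.

**Lemma S3.1.** *We have*

$$\tfrac1m\big|\mathbb E\,\Delta_a(u,v)\Delta_a(u',v')\big|\le H(u,v;u',v')+H(u,v;v',u'),$$

*where*

$$H(u,v;u',v')=W(u,v)I_{uu'}I_{vv'}+\frac{C\sigma^2}n\big(I_{uu'}J_{vv'}+J_{uu'}I_{vv'}+J_{uu'}J_{vv'}\big).$$

*Proof.* Expand the covariance over pairs of times $(i,j)$ and $(i',j')$. There are $O(B/\gamma)$ choices of the first pair, and

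$$\frac1m\Big(\frac{n\gamma}B\Big)^2\cdot\frac B\gamma\cdot n^{-2}\le\frac{C\sigma^2}n. \tag{9}$$

If the intervals spanned by the two pairs are at distance $l\ge1/\gamma$, the covariance of the indicators is at most $Cn^{-4}e^{-l\gamma/C}$ in absolute value. The sum over $(i',j')$ is at most $Cn^{-2}(n\gamma)^{-2}\le Cn^{-2}J_{uu'}J_{vv'}$. The products of means for the remaining pairs obey the same bound.

It remains to bound the joint probabilities for those remaining pairs. The terms with $\{i,j\}=\{i',j'\}$ give the two $W$ terms.

For the others, call two times close if they differ by less than $\tau_0/(2\gamma)$. Closeness is a partial matching between $\{i,j\}$ and $\{i',j'\}$. Extend it to a perfect matching, say $i$ with $i'$ and $j$ with $j'$.

Apply the Markov property in time order. Close times are consecutive, and every other gap contributes at most $C/n$. So the joint probability is at most

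$$Cn^{-2}\,\Theta_{|i-i'|}(u,u')\,\Theta_{|j-j'|}(v,v'),$$

where $\Theta_0=I$ and $\Theta_l=P^l+(P^l)^{\mathsf T}+\Omega$ for $l\ge1$. Sum over $(i',j')\neq(i,j)$ and use (9). The other matching gives the second term. □

### S3.2 Products of blocks

The matrices $\Delta_a$ are independent and centered. So in $\mathbb E|Z_r|^2$ only pairs of products that use the same $r$ blocks survive. Apply Lemma S3.1 to each block, and bound $|S|$ by $C\Omega$ using (3). The second moment is then at most $n^2(1-\ell/m)^{-r}$ times a sum of diagrams, similar to the genus expansion for random matrices.

**Diagrams:** Draw the two products as rows, each with two index slots for each block. A *link* joins consecutive blocks in a row, or joins an end block to $\xi$ or $\xi'$. It carries the matrix $I$ or $\Omega$. Each block has two *rungs*, which join its slots in the first row to its slots in the second. Each rung carries $I$ or $J$. The block has weight $W(u,v)$ if both rungs carry $I$, and weight $C\sigma^2/n$ otherwise.

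A diagram is specified by these labels and by a signed permutation. The permutation orders the second row, and the signs say how the slots of each block are paired.

Links and rungs form two paths and some cycles, and each cycle has an even number of rungs. Call a cycle *short* if it has two rungs. Call it *plain* if it is short and all four of its labels are $I$.

**Plain cycles:** These join the blocks of the first row into maximal runs. Put $\sigma_1=\sqrt{\sigma\sigma'}$. Summing over the indices of the plain cycles in a run of $j$ blocks gives a product of $j$ matrices. Its inner factors are $W$, and its end factors have entries at most $C\sigma^2/n$. So its entries are at most $C\sigma_1^{2j}/n$.

Each run has exactly two rungs outside plain cycles. We extract the total factor $\sigma_1^{2r}$ and charge $Cn^{-1/2}$ to each of these rungs. The remaining sum over indices factorizes over the components that are not plain.

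**Other components:** Consider the product of the labels along a component with $i$ rungs. If it contains $\Omega$, its entries are at most $(C/\gamma)^i/n$. If it contains $J$ but not $\Omega$, they are at most $\eta_n\gamma(C/\gamma)^{i-1}$. Otherwise it is the identity.

A cycle contributes the trace of this product. A path contributes its value between two vectors from $\{\xi,\xi'\}$. Put $\epsilon=N^{-1/2}=1/(\gamma\sqrt n)$. Including the charges, the contributions are bounded as follows.

| Component | Without $\Omega$ | With $\Omega$ |
|---|---|---|
| Short cycle, not plain | $C\eta_n$ | $C\epsilon^2$ |
| Cycle with $i\ge4$ rungs | $C^i\epsilon^{i-2}$ | $C^i\epsilon^i$ |
| Path with $i\ge1$ rungs | $C^i\epsilon^{i-2}/n$ | $C^i\epsilon^i/n$ |

The two factors $1/n$ from the paths cancel the prefactor $n^2$.

**Counting:** Suppose a signed permutation has $r-j$ short cycles. It is obtained by cutting $1,\dots,r$ into $j$ intervals, then ordering and orienting them. The number of such signed permutations is at most

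$$\binom{r-1}{j-1}j!\,2^j\le2(4r)^{j-1}.$$

Summed over its labels, each short cycle contributes at most $1+o(1)$. The other components have $2j$ rungs in total and at most $C^j$ labelings. Their total power of $\epsilon$ is at least

$$-2+\sum_{\rm paths}(i-1)+\sum_{\text{long cycles}}(i-2)\ \ge\ -2+\tfrac12(2j-2).$$

Since $r\epsilon\le\ell/\sqrt N\to0$, the sum of all diagrams, with the prefactor, is at most

$$C\epsilon^{-2}\sigma_1^{2r}\Big(\frac{1+o(1)}{1-\ell/m}\Big)^r\sum_{j\ge1}(Cr\epsilon)^{j-1}\le CN\sigma_1^{2r}\Big(\frac{1+o(1)}{1-\ell/m}\Big)^r .$$

This bounds $\mathbb E|Z_r^0|^2$.

Every diagram for $\mathbb E|Z_r-Z_r^0|^2$ has a link labeled $\Omega$. There are at most $r+1$ choices for a component that contains it. By the table, that component gains a factor $C\epsilon^2=C/N$. So the same bound holds for this second moment with $N$ replaced by $r+1$.

Since $\sigma_1<\sigma'$, taking $m/\ell$ large absorbs the remaining factors into $C\sigma'^{\,2r}$. This proves Lemma 4.1. □
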